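\documentclass[11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\mb}{\mathbf}
\newcommand{\boldeta}{\boldsymbol\eta}
\newcommand{\xtrue}{{\mb x}_{\mathrm{true}}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[A sharp truncation threshold for the projected UPRE]{Unbiased Predictive Risk Estimation on Krylov Subspaces: A Sharp Truncation Threshold for Power-Law Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For large discrete ill-posed problems the singular value decomposition is commonly replaced by $k$ steps of Golub--Kahan bidiagonalization, and the Tikhonov parameter is estimated from the projected problem. We study when the unbiased predictive risk estimator (UPRE) then recovers the parameter of the full problem. We assume exact arithmetic, Gaussian white noise, and simple, polynomially separated singular values $\sigma_i=i^{-\tau}(1+O(i^{-\delta}))$ with $\tau>1/2$. We let $k\to\infty$ with $k$ large relative to the effective dimension of the problem and small relative to its rank. We find the limiting distribution of the Ritz values and the exact fraction of them that converge. If all $k$ are used, the global minimizer of the projected UPRE tends to zero and the ratio of the reconstruction error to the noise level diverges. For fixed data, weighting the trace term of the UPRE or of generalized cross validation does not help: the global minimizers accumulate only at $0$ or $\sigma_1$. If only the largest $\omega k$ Ritz values are used, there is an explicit threshold $\omega_*(\tau)$, independent of the solution and the noise level. Below it the parameter converges almost surely to the full UPRE parameter for fixed data, and is asymptotically optimal for the predictive risk as the effective dimension grows. Above it the divergence returns. The threshold increases with $\tau$ from about $0.699$ to $1$.
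\end{abstract}
\keywords{Inverse problems, Tikhonov regularization, unbiased predictive risk estimation, hybrid LSQR, Ritz values}
\maketitle

\section{Introduction}\label{sec:intro}
Let $A\in\mathbb R^{m\times n}$ come from the discretization of an ill-posed problem, and let $\mb b=A\xtrue+\boldeta$, where $\boldeta\sim\mathcal N(0,\sigma^2I)$ has known variance. Tikhonov regularization estimates $\xtrue$ by
\begin{equation}\label{tik}
\mb x(\alpha)=\arg\min_{\mb x}\{\|A\mb x-\mb b\|^2+\alpha^2\|\mb x\|^2\}.
\end{equation}
The unbiased predictive risk estimator (UPRE) is a standard rule for choosing $\alpha$, \cite{Vogel}, and much is known about its optimality, \cite{Kneip,LiWerner,Li}. It is evaluated from the singular value decomposition (SVD), which is unavailable for large problems. Renaut, Helmstetter and Vatankhah \cite{RHV} therefore studied the parameter obtained from $k$ terms of the truncated SVD (TSVD). They argued that it converges as $k$ grows, so that a small part of the spectrum is enough. Their analysis uses exact singular triplets, and they left computed approximations of the dominant subspace for future work.

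The approximation in widest use comes from Golub--Kahan bidiagonalization (GKB). Hybrid LSQR solves \eqref{tik} on the resulting Krylov subspace and selects $\alpha$ from the projected problem, \cite{ChungGazzola,KilmerOLeary}, for example by weighted generalized cross validation (GCV) \cite{CNO} or by the UPRE \cite{RVA}. The purpose is to make the solution insensitive to taking too many steps. The projected parameter agrees with the full one once the subspace is exhausted, see \cite{CCJ}, but this says nothing about subspaces of practical size. Renaut, Vatankhah and Ardestani \cite[\S2.1.1]{RVA} asked when the projected UPRE also minimizes the predictive risk of the full problem. They gave a positive argument on the condition that the singular values of the projected matrix, the Ritz values, all approximate those of $A$ in natural order. Jia \cite{Jia} gave conditions for this ordering up to the point of semiconvergence. In the gravity problem of \cite{VRA}, however, only about $80$ of $100$ Ritz values were accurate, and the projected parameter was too small. The remedy proposed there, the truncated UPRE, keeps a fraction $\omega$ of the Ritz values, with $\omega$ found by experiment. A drift of weighted GCV towards the unregularized solution has been observed in \cite{LGH}, and it is known that the dimension of a Krylov subspace is not the right count of degrees of freedom, \cite{KS}. We know of no earlier result that says which fractions $\omega$ work.

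We write $A=\sum_{i\le r}\sigma_i\mb u_i\mb v_i^T$, where $r$ is the rank, complete the $\mb u_i$ to an orthonormal basis, and put $s_i=\mb u_i^T\mb b$. The filter functions are
\[
\gamma_\alpha(s)=\frac{s^2}{s^2+\alpha^2},\qquad \phi_\alpha=1-\gamma_\alpha,\qquad g_\alpha=1-\phi_\alpha^2=2\gamma_\alpha-\gamma_\alpha^2 .
\]
In exact arithmetic, $k$ steps of GKB give an orthonormal basis of
\[
\mathcal K_k=\mathrm{span}\{(A^TA)^jA^T\mb b:\ 0\le j<k\}
\]
and the SVD of the restriction of $A$ to $\mathcal K_k$. We denote this SVD by $A\hat{\mb v}_j=\rho_j\hat{\mb u}_j$, with Ritz values $\rho_1>\dots>\rho_k$, and put $\hat s_j=\hat{\mb u}_j^T\mb b$. The solution with $t\le k$ terms is
\[
\mb x_{k,t}(\alpha)=\sum_{j\le t}\gamma_\alpha(\rho_j)\frac{\hat s_j}{\rho_j}\hat{\mb v}_j .
\]
For $t=k$ it is the hybrid LSQR iterate, which minimizes the functional in \eqref{tik} over $\mathcal K_k$.

\medskip
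\textit{Overview of main contributions.}
All results are asymptotic in $k$. They assume separated singular values that decay like $i^{-\tau}$ with $\tau>1/2$, and $d\ll k\ll r$, where $d$ is the effective dimension (Assumptions~\ref{a1} and~\ref{a2}). Parameters are always global minimizers.
Theorem~\ref{thm:ritz} gives the limiting distribution of the Ritz values. The fraction of them that approximate singular values in natural order is
\begin{equation}\label{Ctau}
C_\tau=\frac2\pi\int_0^{\pi/2}\cos^{1/\tau}\vartheta\,d\vartheta<1 .
\end{equation}
Thus the condition of \cite{RVA} fails in this regime for every $\tau$. Theorem~\ref{thm:full} shows that the untruncated rule fails too. For fixed data its error tends to infinity, and with any weight in the UPRE or GCV function the parameters can accumulate only at $0$ or $\sigma_1$.
The main result, Theorem~\ref{thm:main}, identifies a threshold $\omega_*(\tau)\in(C_\tau,1)$ such that the truncated UPRE reproduces the full UPRE for $\omega<\omega_*(\tau)$ and breaks down for $\omega>\omega_*(\tau)$. Some unconverged Ritz values may therefore be kept, but only up to a definite proportion. The fraction $\omega=2/3$ is below the threshold for every $\tau>1/2$.

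For Theorem~\ref{thm:ritz} we use the method of constrained equilibrium measures. It is due to Rakhmanov \cite{Rakhmanov} and Dragnev and Saff \cite{DS}, and was applied to the Lanczos method by Kuijlaars \cite{Kuijlaars}. Those works assume a finite limiting distribution of the spectrum. Here the rescaled spectrum is unbounded and has infinite mass at the origin, so we give a complete argument. The form of the limit, an average of arcsine laws, is suggested by \cite{KVA}, where the recurrence coefficients are given instead of the spectrum.

Section~\ref{sec:motivation} describes the model and the source of the bias in the projected UPRE. Section~\ref{sec:theory} contains the theorems. Section~\ref{sec:practice} states the resulting algorithm, and Section~\ref{sec:conclusions} lists what remains open.

\section{Motivating Results}\label{sec:motivation}
\subsection{Degree of Ill-Posedness}
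We fix one infinite sequence $\sigma_1>\sigma_2>\cdots$, whose first $r$ terms are the nonzero singular values of $A$.
\begin{assumption}[Decay Rate]\label{a1}
There are $\tau>1/2$, $0<\delta<1$ and $c_0,M>0$ such that
\[
\sigma_i=i^{-\tau}(1+O(i^{-\delta})),\qquad \sigma_i-\sigma_{i+1}\ge c_0i^{-M}.
\]
\end{assumption}
Up to scaling, this includes the mildly and moderately ill-posed models $\sigma_i=\zeta i^{-\tau}$ of \cite{Jia,RHV}, apart from the end point $\tau=1/2$. Comparison with an integral gives, uniformly for $N\ge1$ and $0\le\alpha\le\sigma_1$,
\begin{equation}\label{sums}
\sum_{i\le N}\gamma_\alpha(\sigma_i)\asymp\sum_{i\le N}\gamma_\alpha(\sigma_i)^2\asymp\min(N,\alpha^{-1/\tau}).
\end{equation}
The upper bound by a multiple of $\alpha^{-1/\tau}$ holds for all $\alpha>0$.

\subsection{Effective Dimension and Noise Contamination}
Write $s_i=b_i+\sigma\xi_i$, where $b_i=\mb u_i^TA\xtrue$ vanishes for $i>r$. The predictive risk of \eqref{tik} is
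\[
R(\alpha)=E\|A\mb x(\alpha)-A\xtrue\|^2=\sum_{i\le r}\left(\phi_\alpha(\sigma_i)^2b_i^2+\sigma^2\gamma_\alpha(\sigma_i)^2\right).
\]
Let $\alpha_0$ minimize $R$ on $[0,\sigma_1]$. We call $d=R(\alpha_0)/\sigma^2$ the \emph{effective dimension}, and note that $d\ge1/4$. The index $\ell=\lfloor4d\rfloor$ marks the point after which noise dominates the data.

\begin{assumption}[Size of the Subspace]\label{a2}
The quantities $m,n,r,\sigma$ and $\xtrue$ are deterministic and may depend on $k$, subject to
\[
d/k\to0,\qquad r/k\to\infty\qquad(k\to\infty).
\]
The $\xi_i$ are taken, for all $k$, from one sequence of independent $\mathcal N(0,1)$ variables.
\end{assumption}
The last sentence gives a meaning to almost sure statements. We speak of \emph{fixed data} if $\sigma$ is constant and the coefficients $\mb v_i^T\xtrue$, $i\le r$, come from one square summable sequence. Then $d$ is bounded, and only $r/k\to\infty$ is required.

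In all proofs we divide $\mb b$ and $\xtrue$ by $\sigma$, so that $\sigma=1$. The letters $c$ and $K$ denote positive constants that change from line to line. They may depend on the realization $(\xi_i)$ and on fixed parameters, but not on $k$ or $\alpha$. Dependence on an auxiliary $\eps\in(0,1)$ is shown by a subscript. Sums that contain $\sigma_i$ end at $r$, and other sums of data coefficients end at $m$, unless a limit is given.

\begin{prop}\label{prop:data}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $\sigma=1$. Fix $u>0$. Almost surely, for all large $k$:
\begin{enumerate}
\item[(a)] $\alpha_0>\sigma_{\ell+1}\ge cd^{-\tau}$, $\sum_{i>\ell}b_i^2\le4d$, and $\sum_ib_i^2\le k^K$.
\item[(b)] For every finite nonincreasing sequence $a_i\ge0$,
\[
\sum a_i\xi_i^2\le K\sum a_i,\qquad\Big|\sum a_i(\xi_i^2-1)\Big|\le\eps\sum a_i+K_\eps a_1 .
\]
\item[(c)] $\sum_{h<i\le N}s_i^2=N-h+o(N)$, uniformly for $uk/2\le h\le N\le m$.
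\item[(d)] $|s_i|\ge k^{-4}$ for $i\le\min(r,k^2)$, $\|A^T\mb b\|^2+\sum_{i\le k}s_i^2\le k^K$, and $\sum_{i>uk}\sigma_i^2s_i^2\le Kk^{1-2\tau}$.
\item[(e)] $\sum_{i>\ell}s_i^2=\|\boldeta\|^2+o(k)$.
\end{enumerate}
\end{prop}
\begin{proof}
Each $\sigma_i\ge\alpha_0$ with $i\le r$ contributes at least $1/4$ to $d$. Since $\ell<r$, this gives $\sigma_{\ell+1}<\alpha_0$. Hence $\phi_{\alpha_0}(\sigma_i)\ge1/2$ for $i>\ell$ and $\phi_{\alpha_0}(\sigma_i)\ge cd^{-2\tau}$ for all $i$, which proves (a).
The strong law gives $|\sum_{i\le j}(\xi_i^2-1)|\le\eps j+K_\eps$ for all $j$. Summation by parts yields (b), and (c) follows using (a) and the Cauchy--Schwarz inequality.
The first claim of (d) fails with probability at most $k^{-2}$, so the Borel--Cantelli lemma applies. The others follow from (a) and (b), the last with $a_i=\min(\sigma_i^2,\sigma_{\lfloor uk\rfloor}^2)$.
Finally, $\sum_{i>\ell}s_i^2-\|\boldeta\|^2=O(d)+2\sum_{i>\ell}b_i\xi_i$. The last sum is a centered Gaussian variable of variance at most $k$, so it is almost surely $O(\sqrt{k\log k})$.
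\end{proof}

\subsection{The Projected Coefficients}
Almost surely no $s_i$ vanishes, so GKB does not break down for $k<r$. We use its classical connection with Gauss quadrature.
\begin{prop}\label{prop:gauss}
Let $k<r$ and $\mu=\sum_i\sigma_i^2s_i^2\delta_{\sigma_i^2}$.
\begin{enumerate}
\item[(a)] The $\rho_j^2$ are the zeros of the monic polynomial $p$ of degree $k$ that minimizes $\int p^2d\mu$. Moreover $0<\rho_j\le\sigma_j$, and each interval $(\rho_{j+1},\rho_j)$ contains a singular value of $A$.
\item[(b)] $\sum_j\rho_j^2\hat s_j^2\psi(\rho_j^2)\le\int\psi\,d\mu$ if $\psi$ is smooth and $\psi^{(2k)}\ge0$ on $[0,\infty)$. Equality holds for polynomials of degree less than $2k$.
\item[(c)] For $J<k$,
\[
\sum_{\sigma_i\ge\rho_J}s_i^2\le\sum_{j\le J}\hat s_j^2\le\sum_{\sigma_i>\rho_{J+1}}s_i^2 .
\]
\end{enumerate}
\end{prop}
\begin{proof}
GKB performs the Lanczos process for $A^TA$ with starting vector $A^T\mb b$, and $\hat{\mb v}_j^TA^T\mb b=\rho_j\hat s_j$. So $\rho_j^2$ and $\rho_j^2\hat s_j^2$ are the nodes and weights of the Gauss rule for $\mu$, and (a) and (b) are standard, \cite{Freud,GM}.

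Now take the nodes $\rho_1^2,\dots,\rho_k^2,0$ with weights $\hat s_1^2,\dots,\hat s_k^2,\|\mb b\|^2-\sum\hat s_j^2$. Applying (b) to $(P(x)-P(0))/x$ shows that this rule equals $\mb b^TP(AA^T)\mb b$ whenever $\deg P\le2k$. The Chebyshev--Markov--Stieltjes inequalities \cite[\S I.5]{Freud} apply to any rule with $k+1$ nodes that is exact to degree $2k$. They state that, for a node $x$, the measures of $(x,\infty)$ and $[x,\infty)$ both lie between the total weight of the nodes $>x$ and the total weight of the nodes $\ge x$. Taking $x=\rho_J^2$ and $x=\rho_{J+1}^2$ gives (c).
\end{proof}

\subsection{Regularization Parameter Estimation}
Up to terms independent of $\alpha$, the UPRE function of the $h$-term TSVD, \cite{RHV}, and the truncated projected UPRE function, \cite{VRA}, are
\begin{align*}
U_h(\alpha)&=\sum_{i\le h}\left(2\sigma^2\gamma_\alpha(\sigma_i)-s_i^2g_\alpha(\sigma_i)\right),\\
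U_{k,t}(\alpha)&=\sum_{j\le t}\left(2\sigma^2\gamma_\alpha(\rho_j)-\hat s_j^2g_\alpha(\rho_j)\right).
\end{align*}
Here we have used
\begin{equation}\label{res}
\|A\mb x_{k,t}(\alpha)-\mb b\|^2=\|\mb b\|^2-\sum_{j\le t}\hat s_j^2g_\alpha(\rho_j).
\end{equation}
The full UPRE function is $U_r$. We let $\alpha_r$ and $\alpha_{k,t}$ be any global minimizers of $U_r$ and $U_{k,t}$ on $[0,\sigma_1]$.

Proposition~\ref{prop:gauss}(c) explains why the two functions behave differently. Where the Ritz values are sparser than the singular values, one coefficient $\hat s_j^2$ collects the noise of several $s_i^2$ but is charged for one degree of freedom. The UPRE reads the excess as signal. The next result gives the cost of fitting it.

\begin{prop}\label{prop:overfit}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold, and fix $c_1>0$. Almost surely, for all large $k$, if $\mb x=\mb x_{k,t}(\alpha)$ satisfies $\|A\mb x-\mb b\|^2\le\|\boldeta\|^2-\sigma^2D$ with $D\ge c_1k$, then
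\[
\alpha\le KD^{-\tau},\qquad\|\mb x-\xtrue\|^2\ge c\sigma^2D^{2\tau+1}.
\]
\end{prop}
\begin{proof}
Put $\mb e=\mb x-\xtrue$. Completing the square in each singular direction gives, for every $\beta>0$,
\[
D\le2\boldeta^TA\mb e-\|A\mb e\|^2\le\beta^2\|\mb e\|^2+\sum_i\gamma_\beta(\sigma_i)\xi_i^2\le\beta^2\|\mb e\|^2+K\beta^{-1/\tau}.
\]
Choosing $K\beta^{-1/\tau}=D/2$ proves the second bound. For the first we may assume $\alpha>0$. Then $g_\alpha(s)=s^2\psi(s^2)$, where $\psi(x)=(x+\alpha^2)^{-1}+\alpha^2(x+\alpha^2)^{-2}$ has positive even derivatives. By \eqref{res} and Propositions~\ref{prop:gauss}(b) and~\ref{prop:data},
\[
\|A\mb x-\mb b\|^2\ge\sum_{i>\ell}s_i^2-\sum_{i>\ell}s_i^2g_\alpha(\sigma_i)\ge\|\boldeta\|^2-o(k)-K\alpha^{-1/\tau}.\qedhere
\]
\end{proof}

\section{Theoretical Results}\label{sec:theory}
\subsection{Distribution of the Ritz Values}
With $C=C_\tau$ from \eqref{Ctau}, define
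\begin{equation}\label{G}
G(y)=\frac2\pi\int_0^1\arccos\left(\min\{1,(Cv/y)^\tau\}\right)dv,\qquad y>0 .
\end{equation}
Substituting $\cos\vartheta=(Cv/y)^\tau$ and integrating by parts shows that $G(y)=y$ for $y\le C$. For $y>C$ and $\cos\chi=(C/y)^\tau$ it gives
\begin{equation}\label{Gprime}
G'(y)=\frac2{\pi C}\int_\chi^{\pi/2}\cos^{1/\tau}\vartheta\,d\vartheta,\qquad G(y)=\frac{2\chi}\pi+yG'(y).
\end{equation}
Thus $G$ increases from $0$ to $1$, and $G'$ decreases strictly from $1$ to $0$ on $[C,\infty)$. Also $C_\tau$ increases from $C_{1/2}=1/2$ to $1$ with $\tau$.

We call $X_i=k^{2\tau}\sigma_i^2$, $i\le r$, the \emph{nodes}. On intervals bounded away from $0$, the measures $k^{-1}\sum\delta_{X_i}$ converge to the measure $\Lambda$ with $\Lambda((x,\infty))=x^{-1/(2\tau)}$. For a measure $\nu$ we write $V_\nu(x)=\int\log|x-y|\,d\nu(y)$.

\begin{prop}\label{prop:poly}
Suppose Assumption~\ref{a1} holds. Along a sequence of values of $k$, let $p(x)=\prod_j(x-z_j)$ have degree $k$ or $k-1$, with $0\le z_j\le K(k/j)^{2\tau}$ and $k^{-1}\sum\delta_{z_j}\to\nu$ weakly.
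\begin{enumerate}
\item[(a)] If $x_k\to x\in[0,\infty)$, then $\limsup k^{-1}\log|p(x_k)|\le V_\nu(x)$.
\item[(b)] Let $i=i(k)$ satisfy $X_i\to x\in(0,\infty]$, and suppose that for every sufficiently small $\eps$
\begin{equation}\label{sep}
\sum_j\log^+\frac{\eps X_i}{|X_i-z_j|}\le\sum_{l\ne i}\log^+\frac{\eps X_i}{|X_i-X_l|}+o(k).
\end{equation}
Then $\liminf k^{-1}\log|p(X_i)|\ge V_\nu(x)$, where $V_\nu(\infty)=\infty$.
\end{enumerate}
\end{prop}
\begin{proof}
The bound on $z_j$ makes the counting measures tight and $\log(1+y)$ uniformly integrable. Hence, for finite $x$ and $a_k\to a>0$,
\begin{equation}\label{trunclog}
\frac1k\sum_j\log\max(|x_k-z_j|,a_k)\to\int\log\max(|x-y|,a)\,d\nu(y).
\end{equation}
Letting $a\downarrow0$ proves (a).

For (b), take $\eps\le1/2$. Only indices $l\asymp i$ contribute to the right side of \eqref{sep}. If $|l-i|\ge Ki^{1-\delta}$, Assumption~\ref{a1} gives $|X_i-X_l|\ge cX_i|l-i|/i$. These terms add up to at most $2\sum_{j\ge1}\log^+(\eps i/(cj))\le2\eps i/c$. Each of the other $O(i^{1-\delta})$ terms is $O(\log2i)$ by the gap condition. Since $i=O(k)$, the right side of \eqref{sep} is at most $K\eps k+o(k)$. Therefore
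\[
\log|p(X_i)|\ge\sum_j\log\max(|X_i-z_j|,\eps X_i)-K\eps k-o(k).
\]
If $x=\infty$, the claim follows since each term is at least $\log(\eps X_i)$. Otherwise use \eqref{trunclog} and let $\eps\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:ritz}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Almost surely:
\begin{enumerate}
\item[(i)] For every $u\in(0,1)$, $k^\tau\rho_{\lfloor uk\rfloor}\to(G^{-1}(u))^{-\tau}$. In particular, $\rho_{\lfloor uk\rfloor}/\sigma_{\lfloor uk\rfloor}\to1$ if and only if $u\le C_\tau$.
\item[(ii)] Let $0<u<C_\tau$ and $h=\lfloor uk\rfloor$. For all large $k$,
\[
1-e^{-ck}\le\rho_i/\sigma_i\le1\quad(i\le h),\qquad\sum_{i\le h}|\hat s_i^2-s_i^2|\le\sigma^2e^{-ck}.
\]
Moreover, for $i\le h$, $\mathcal K_k$ contains a vector $\mb v_i+\mb e_i$ with $\mb e_i\in\mathrm{span}\{\mb v_l:h<l\le r\}$ and $\|\mb e_i\|\le e^{-ck}$.
\end{enumerate}
\end{theorem}
\begin{proof}
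\emph{Step 1: a comparison polynomial.} Let $\nu_*$ be the average over $v\in(0,1)$ of the arcsine distributions on $[0,(Cv)^{-2\tau}]$, and put $a_*=C^{-2\tau}$. By \eqref{G}, $\nu_*((y^{-2\tau},\infty))=G(y)$. So $\nu_*\le\Lambda$, with equality on $[a_*,\infty)$. The potential of the arcsine distribution on $[0,L]$ equals $\log(L/4)$ on that interval and increases strictly to the right of it. Hence $V_{\nu_*}$ equals a finite constant $F$ on $[0,a_*]$ and increases strictly on $[a_*,\infty)$.

Let $H=\lfloor Ck\rfloor$. Define $q(x)=\prod_{j\le k}(x-z_j)$ by $z_j=X_j$ for $j\le H$, $z_j=(G^{-1}(j/k))^{-2\tau}$ for $H<j<k$, and $z_k=0$. These zeros have limiting distribution $\nu_*$, and $z_j\le a_*$ for $j>H$. The nodes at which $q$ does not vanish lie in $[0,a_*+o(1)]$. Proposition~\ref{prop:poly}(a) and compactness give
\begin{equation}\label{qbound}
\max_{l\le r}|q(X_l)|\le e^{k(F+o(1))}.
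\end{equation}

\emph{Step 2: an inequality for limit points.} Let $p(x)=\prod_j(x-k^{2\tau}\rho_j^2)$. Since $\rho_j\le\sigma_j$, its normalized zero counting measures are tight. Let $\nu$ be their limit along a subsequence. Consecutive zeros are separated by a node, so $\nu\le\Lambda$ on $(0,\infty)$. By the minimal property of $p$,
\[
\sigma_i^2s_i^2p(X_i)^2\le\sum_l\sigma_l^2s_l^2q(X_l)^2 .
\]
Together with \eqref{qbound} and Proposition~\ref{prop:data}(d), this gives $|p(X_i)|\le e^{k(F+o(1))}$ for $i=O(k)$. We claim that
\begin{equation}\label{varineq}
V_\nu(x)\le F\quad\text{for all }x>0\text{ in the support of }\Lambda-\nu .
\end{equation}
Near such an $x$ the nodes are more than $2k^{-L}$ apart, for some fixed $L$. Each zero of $p$ is therefore within $k^{-L}$ of at most one of them. Every small open interval around $x$ has greater measure for $\Lambda$ than for $\nu$, so for large $k$ it contains a node at distance at least $k^{-L}$ from all zeros. Choose such nodes with $X_i\to x$. On either side of $X_i$, the nearest zero contributes $O(\log k)$ to the left side of \eqref{sep}. The $(j+1)$-th nearest zero on that side is farther away than the $j$-th nearest node. Thus \eqref{sep} holds, and Proposition~\ref{prop:poly}(b) gives \eqref{varineq}.

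\emph{Step 3: identification of the limit.} The density of $\nu$ is bounded on $[1,\infty)$, so $V_\nu(x)\to\infty$ as $x\to\infty$. By \eqref{varineq}, $\nu=\Lambda=\nu_*$ outside a bounded interval $I$. In the Jordan decomposition $\nu_*-\nu=\nu^+-\nu^-$, both parts are then supported in $I$, and they have equal mass. Since $\nu^+\le\nu_*$ and $V_{\nu_*}\ge F$, the measure $\nu^+$ has finite logarithmic energy and no atom at $0$. On $(0,\infty)$ we have $\nu^+\le\Lambda-\nu$. Hence $V_\nu\le F\le V_{\nu_*}$, that is $V_{\nu^-}\le V_{\nu^+}$, holds $\nu^+$-almost everywhere.

The principle of domination \cite[Theorem II.3.2]{ST} states that, for compactly supported measures of equal mass with $\nu^+$ of finite energy, this inequality extends to all of $\mathbb C$. The function $V_{\nu^+}-V_{\nu^-}$ is then nonnegative and harmonic on the Riemann sphere outside $\bar I$, and it vanishes at infinity. It therefore vanishes outside $\bar I$, and so almost everywhere in the plane. Taking the distributional Laplacian gives $\nu^+=\nu^-$. Thus $\nu=\nu_*$ for every limit point, which proves (i).

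\emph{Step 4: the converged part.} For $i\le h$ put $q_i(x)=q(x)/(x-X_i)$. Any sequence $i(k)\le h$ has a subsequence with $X_i\to x\in[u^{-2\tau},\infty]$, and $u^{-2\tau}>a_*$. For small $\eps$, the only zeros of $q_i$ within $\eps X_i$ of $X_i$ are other nodes, so \eqref{sep} holds. Therefore
\[
\liminf_k\ \min_{i\le h}k^{-1}\log|q_i(X_i)|\ge V_{\nu_*}(u^{-2\tau})>F .
\]
At the other nodes $X_l$, the polynomial $q_i$ vanishes if $l\le H$ and is bounded by $K|q(X_l)|$ if $l>H$. By \eqref{qbound} and Proposition~\ref{prop:data}(d), the vector
\[
\mb v_i+\mb e_i=\frac{q_i(k^{2\tau}A^TA)A^T\mb b}{\sigma_is_iq_i(X_i)}\in\mathcal K_k
\]
has the stated form. On the span of the first $i$ of these vectors, $\|A\mb v\|^2\ge\sigma_i^2\|\mb v\|^2/(1+ke^{-2ck})$. The min-max principle gives the bound on $\rho_i/\sigma_i$.

All zeros of $q_i$ are at distance at least $k^{-K}$ from $X_i$. Hence $q_i(k^{2\tau}\rho_i^2)=q_i(X_i)(1+O(e^{-ck}))$. Exactness of the Gauss rule for $q_i^2$ gives
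\[
\rho_i^2\hat s_i^2q_i(k^{2\tau}\rho_i^2)^2\le\sigma_i^2s_i^2q_i(X_i)^2(1+\|\mb e_i\|^2),
\]
so $\hat s_i^2\le s_i^2(1+O(e^{-ck}))$. Proposition~\ref{prop:gauss}(c) gives $\sum_{i\le h}(\hat s_i^2-s_i^2)\ge0$. Thus
\[
\sum_{i\le h}|\hat s_i^2-s_i^2|\le2\sum_{i\le h}(\hat s_i^2-s_i^2)_+\le k^Ke^{-ck}.\qedhere
\]
\end{proof}

\subsection{Divergence without Truncation}
Put $\Res(\alpha)=\|A\mb x_{k,k}(\alpha)-\mb b\|^2$ and $T(\alpha)=\sum_{j\le k}\gamma_\alpha(\rho_j)$. We consider the two functions
\begin{equation}\label{rules}
\Res(\alpha)+2\kappa\sigma^2T(\alpha)\qquad\text{and}\qquad\frac{\Res(\alpha)}{(m-\kappa T(\alpha))^2},\qquad0\le\kappa\le\frac m{k+1}.
\end{equation}
For $\kappa=1$ the first is the projected UPRE. The second is a multiple of the weighted GCV function of \cite{CNO} with weight $\kappa(k+1)/m\in[0,1]$, and $\kappa=1$ gives the weight derived in \cite{RVA}. We allow $\kappa$ to depend on $k$ and on the data.

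\begin{theorem}\label{thm:full}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Let $\hat\alpha$ be a global minimizer of either function in \eqref{rules} on $[\alpha_{\min},\sigma_1]$, where $0\le\alpha_{\min}\le\rho_k$. Put $N_k=\min(r,k^{1+1/\tau})$. Almost surely:
\begin{enumerate}
\item[(i)] Along any subsequence on which $\kappa$ is bounded, for all large $k$,
\[
\hat\alpha\le KN_k^{-\tau},\qquad\|\mb x_{k,k}(\hat\alpha)-\xtrue\|^2\ge c\sigma^2N_k^{2\tau+1}.
\]
\item[(ii)] For fixed data and any choice of $\kappa$, the sequence $\hat\alpha$ has no limit point in $(0,\sigma_1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h=\lfloor k/2\rfloor$ and $D=\sum_{j>h}\hat s_j^2$. Since $1/2<C_\tau$, Theorem~\ref{thm:ritz}(ii) and \eqref{res} give
\[
\Res(0)=\sum_{i>h}s_i^2-D+o(1).
\]
As $\Res(0)$ is the least squared residual over $\mathcal K_k$, it is at most $\|P(AA^T)\mb b\|^2$ for every polynomial with $\deg P\le k$ and $P(0)=1$. We take
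\[
P(x)=Q(x)\prod_{i\le h}\Big(1-\frac x{\sigma_i^2}\Big),\qquad Q(\sigma_h^2\sin^2\vartheta)=\frac{\sin(2h+1)\vartheta}{(2h+1)\sin\vartheta},
\]
where $Q$ has degree $h$. Then $P(\sigma_i^2)=0$ for $i\le h$, and $|P(s^2)|\le\min(1,\sigma_h/(ks))$ for $0\le s\le\sigma_h$. The number $N$ of indices $i\le r$ with $\sigma_i\ge2\sigma_h/k$ satisfies $N\asymp N_k$, and $N_k/k\to\infty$. By Proposition~\ref{prop:data}(c),
\[
D\ge\frac34\sum_{h<i\le N}s_i^2-o(1)\ge cN_k .
\]
Next, $\Res(\rho_k)=\Res(0)+\sum_j\phi_{\rho_k}(\rho_j)^2\hat s_j^2$, and the terms with $j>h$ add up to at most $D/4$. For $j\le h$ we have $\rho_j\ge\sigma_j/2$. Since $\rho_k\le\alpha_0$, it follows that $\phi_{\rho_k}(\rho_j)\le4\phi_{\alpha_0}(\sigma_j)$, so these terms add up to $O(d+k)$. By Proposition~\ref{prop:data}(e),
\[
\Res(\rho_k)\le\|\boldeta\|^2-cN_k .
\]
Comparing $\hat\alpha$ with $\rho_k$ gives $\Res(\hat\alpha)\le\Res(\rho_k)+2\kappa k$ for the first function, and $\Res(\hat\alpha)\le\Res(\rho_k)(1-\kappa k/m)^{-2}$ for the second. Since $\|\boldeta\|^2\le Km$, both bounds are $\Res(\rho_k)+O(k)$ when $\kappa$ is bounded. Proposition~\ref{prop:overfit} now proves (i).

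For (ii), suppose $\hat\alpha$ tends to a point of $(0,\sigma_1)$ along a subsequence. By (i), $\kappa\to\infty$ along it. The term $j=1$ shows that $T(\hat\alpha)-T(\sigma_1)\ge c$. For fixed data $\|A^T\mb b\|$ is bounded, so
\[
\|\mb b\|^2\ge\Res(\sigma_1)\ge\Res(\hat\alpha)\ge\|\mb b\|^2-2\hat\alpha^{-2}\|A^T\mb b\|^2\ge\|\mb b\|^2-K\ge cm .
\]
The first function in \eqref{rules} is thus larger at $\hat\alpha$ than at $\sigma_1$ by at least $c\kappa-K>0$. The second is larger by a factor of at least $(1+c\kappa/m)^2/(1+K/m)>1$. In either case $\hat\alpha$ is not a minimizer.
\end{proof}

\subsection{The Critical Fraction}
For $\omega\in(0,1)$ put $Y=G^{-1}(\omega)$, and for $z\in(0,\infty]$ define
\begin{equation}\label{Phi}
f_z(y)=\frac1{1+(y/z)^{2\tau}},\qquad\Phi_\omega(z)=\int_0^Yf_z(y)\left[f_z(y)-2\big(1-G'(y)\big)\right]dy .
\end{equation}
We shall see that $\sigma^2k\Phi_\omega(z)$ describes the truncated UPRE function at $\alpha=(zk)^{-\tau}$. The term $f_z^2$ is the variance, which is also present for the TSVD. The negative term accounts for the degrees of freedom that the projection fails to count. For $\tau\ge1/2$ define
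\[
\omega_*(\tau)=\sup\{\omega\in(0,1):\ \Phi_\omega(z)>0\text{ for all }z\in(0,\infty]\}.
\]

\begin{prop}\label{prop:threshold}
Let $\tau>1/2$.
\begin{enumerate}
\item[(a)] If $\omega<\omega_*(\tau)$, then $\Phi_\omega(z)\ge c\min(1,z)$.
\item[(b)] If $\omega>\omega_*(\tau)$, then $\Phi_\omega$ extends continuously to $[0,\infty]$, its minimum is negative, and neither $0$ nor $\infty$ is a minimizer.
\item[(c)] $C_\tau<\omega_*(\tau)<1$, and $\omega_*$ is strictly increasing. As $\tau\downarrow1/2$ it tends to
\[
\omega_0=\frac{2\chi_0}\pi+\frac{\pi-2\chi_0-\sin2\chi_0}{2\pi\cos^2\chi_0}>1-\frac1\pi>\frac23,
\]
where $\chi_0\in(0,\pi/2)$ solves $\int_0^{\chi_0}(2\vartheta+\sin2\vartheta)\tan\vartheta\,d\vartheta=\pi/4$.
\end{enumerate}
\end{prop}
\begin{proof}
The bracket in \eqref{Phi} is positive for $y\le C$ and strictly decreasing for $y>C$. So $\Phi_\omega(z)\le0$ implies $\Phi_{\omega'}(z)<0$ for every $\omega'>\omega$. Hence $\Phi_\omega$ is positive for $\omega<\omega_*$ and somewhere negative for $\omega>\omega_*$. This also holds at $\tau=1/2$.

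For $\tau>1/2$ the negative term in \eqref{Phi} is $O(z^{2\tau})=o(z)$ as $z\to0$, and so $\Phi_\omega(z)/z\to\int_0^\infty f_1^2\,dy>0$. With continuity on $(0,\infty]$ this proves (a). As a function of $z^{-2\tau}$, $\Phi_\omega$ has derivative $-2\int_0^Yy^{2\tau}G'(y)\,dy<0$ at $z=\infty$. This proves (b). Also $\Phi_\omega(\infty)=2\omega-Y$ is negative for $\omega$ near $1$, so $\omega_*<1$.

For monotonicity, parametrize $\omega\ge C$ by the angle $\chi$ with $\cos\chi=(C/Y)^\tau$. Then
\[
\omega=\Omega(\tau,\chi)=\frac2\pi\int_0^1\arccos(v^\tau\cos\chi)\,dv,
\]
which is strictly increasing in both variables. With $x=(y/Y)^{2\tau}$ and $L=(Y/z)^{2\tau}$, the value $\Phi_\omega(z)$ is a positive multiple of
\[
I_\tau=\int_0^1\psi_\tau(x)\,x^{1/(2\tau)-1}dx,\qquad\psi_\tau(x)=\frac1{1+Lx}\Big[\frac1{1+Lx}-2B_\tau(x)\Big].
\]
Here $B_\tau(x)=0$ for $x\le\cos^2\chi$. For larger $x$, by \eqref{Gprime}, $B_\tau(x)$ is the probability of $[0,\arccos(x^{-1/2}\cos\chi)]$ under the density proportional to $\cos^{1/\tau}\vartheta$ on $[0,\pi/2]$. Fix $\chi$ and $L$, and let $\tau'>\tau\ge1/2$. The ratio of the density for $\tau'$ to that for $\tau$ is increasing, so $B_{\tau'}\le B_\tau$. There is an $x_0\in(0,1]$ with $\psi_\tau\ge0$ on $(0,x_0)$ and $\psi_\tau\le0$ on $(x_0,1)$. Therefore
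\[
I_{\tau'}\ge\int_0^1\psi_\tau(x)\,x^{1/(2\tau')-1}dx\ge x_0^{1/(2\tau')-1/(2\tau)}I_\tau .
\]
The critical angle is thus nondecreasing in $\tau$, and $\omega_*$ is strictly increasing on $[1/2,\infty)$.

At $\tau=1/2$ we have $f_z(y)=z/(z+y)$ and
\[
\Phi_\omega(z)=\frac{zY}{z+Y}\Big[1-2\int_{1/2}^Y(1-G'(y))\frac{z+Y}{Y(z+y)}\,dy\Big].
\]
The bracket increases with $z$, so the critical $Y$ solves $2\int_{1/2}^Y(1-G'(y))\,dy/y=1$. Substituting $y=1/(2\cos^2\vartheta)$, for which $1-G'(y)=(2\vartheta+\sin2\vartheta)/\pi$, shows that the critical angle is $\chi_0$. Then \eqref{Gprime} gives $\omega_*(1/2)=\omega_0$. A negative value of $\Phi_\omega(z)$ persists under small changes of $\tau$, so $\omega_0$ is also the limit from the right. Moreover $\omega_*(\tau)\ge\Omega(\tau,\chi_0)>\Omega(\tau,0)=C_\tau$.

Finally, $\tan\vartheta\le4\vartheta/\pi$ on $[0,\pi/4]$. The integral defining $\chi_0$, taken up to $\pi/4$, is thus at most $\pi^2/24+\pi/4-1/2<\pi/4$. Hence $\chi_0>\pi/4$ and $\omega_0>\Omega(1/2,\pi/4)=1-1/\pi$.
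\end{proof}

\subsection{Convergence of $\{\alpha_{k,t}\}$ calculated using the truncated UPRE}
We need two estimates for $U_{k,t}$. The first compares it with the full UPRE function when $\alpha$ is not too small. The second remains valid down to $\alpha=0$.

\begin{prop}\label{prop:U}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $\sigma=1$. Fix $\omega\in(0,1]$, and put $t=\lfloor\omega k\rfloor$ and $z=\alpha^{-1/\tau}/k$. Almost surely, for all large $k$, we have $\alpha_r\ge cd^{-\tau}$ and
\begin{equation}\label{close}
|U_{k,t}(\alpha)-U_r(\alpha)|\le K\alpha^{-2}k^{1-2\tau},\qquad0<\alpha\le\sigma_1 .
\end{equation}
If $\omega<1$, then for each $\eps$, all large $k$ and $0\le\alpha\le\alpha_0$,
\begin{equation}\label{profile}
|U_{k,t}(\alpha)-U_{k,t}(\alpha_0)-k\Phi_\omega(z)|\le K\eps k\min(1,z)+K_\eps d .
\end{equation}
\end{prop}
\begin{proof}
Let $u=\min(\omega,C)/2$ and $h=\lfloor uk\rfloor$. Since $|\gamma_\alpha(\rho_j)-\gamma_\alpha(\sigma_j)|\le1-\rho_j^2/\sigma_j^2$, Theorem~\ref{thm:ritz}(ii) gives $|U_{k,h}-U_h|\le e^{-ck}$ uniformly in $\alpha$. Together with $\sum_j\rho_j^2\hat s_j^2=\sum_i\sigma_i^2s_i^2$ and Proposition~\ref{prop:data}(d), the same theorem gives
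\begin{equation}\label{tails}
\sum_{j>h}\rho_j^2(1+\hat s_j^2)+\sum_{i>h}\sigma_i^2(1+s_i^2)\le Kk^{1-2\tau}.
\end{equation}
As $g_\alpha(s)\le2\gamma_\alpha(s)\le2s^2/\alpha^2$, both $U_{k,t}$ and $U_r$ are within $K\alpha^{-2}k^{1-2\tau}$ of $U_h$. This proves \eqref{close}, and shows that $U_{k,t}(\alpha_0)=U_h(\alpha_0)+O(d)$.

Next let $\alpha\le\alpha_0$ and $N\in\{h,r\}$. With all filters evaluated at $\sigma_i$,
\[
U_N(\alpha)-U_N(\alpha_0)=\sum_{i\le N}\left[2(\gamma_\alpha-\gamma_{\alpha_0})-s_i^2(g_\alpha-g_{\alpha_0})\right].
\]
We have $|s_i^2-\xi_i^2|\le\eps\xi_i^2+2b_i^2/\eps$ and $0\le g_\alpha-g_{\alpha_0}\le\min(g_\alpha,\phi_{\alpha_0}^2)$. Replacing $s_i^2$ by $\xi_i^2$ therefore costs at most $K\eps\sum\gamma_\alpha+2d/\eps$. After this replacement the terms that contain $\alpha_0$ add up to $O(d)$, by \eqref{sums} and Proposition~\ref{prop:data}(a),(b). Part (b) also allows us to replace $\xi_i^2$ by $1$. Since $2\gamma_\alpha-g_\alpha=\gamma_\alpha^2$, we obtain
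\begin{equation}\label{head}
\Big|U_N(\alpha)-U_N(\alpha_0)-\sum_{i\le N}\gamma_\alpha(\sigma_i)^2\Big|\le K\eps\min(N,\alpha^{-1/\tau})+K_\eps d .
\end{equation}
Take $N=r$ and $\eps$ small. If $\alpha_r\le\alpha_0$, then \eqref{sums} and \eqref{head} give $\min(r,\alpha_r^{-1/\tau})\le Kd$. Thus $\alpha_r\ge cd^{-\tau}$ in every case.

Now take $N=h$. The ratio $\gamma_\alpha(\sigma_i)/f_z(i/k)$ tends to $1$ as $i\to\infty$, uniformly in $\alpha$, and $f_z$ is monotone. The sum in \eqref{head} may therefore be replaced by $k\int_0^uf_z^2\,dy$. Because $G'=1$ on $(0,u)$, this is the contribution of $(0,u)$ to $k\Phi_\omega(z)$.

It remains to treat $h<j\le t$ when $\omega<1$. Put $y_j=\rho_j^{-1/\tau}/k$, so that $\gamma_\alpha(\rho_j)=f_z(y_j)$. Let $u<v<1$ and $J=\lfloor vk\rfloor$. By Theorem~\ref{thm:ritz}(i), the two outer sums in Proposition~\ref{prop:gauss}(c) each have $(G^{-1}(v)+o(1))k$ terms. Subtract the first $h$ terms using Theorem~\ref{thm:ritz}(ii), and apply Proposition~\ref{prop:data}(c). This gives $k^{-1}\sum_{h<j\le J}\hat s_j^2\to G^{-1}(v)-u$. Since $y_J\to G^{-1}(v)$, we have the weak limits
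\[
\frac1k\sum_{h<j\le t}\delta_{y_j}\to\mb 1_{[u,Y]}\,G'(y)\,dy,\qquad\frac1k\sum_{h<j\le t}\hat s_j^2\delta_{y_j}\to\mb 1_{[u,Y]}\,dy .
\]
For large $k$ these measures are supported in $[u/2,2Y]$. On that interval the functions $f_z/\min(1,z)$ and $f_z^2/\min(1,z)$ are bounded and Lipschitz, uniformly in $z$. Hence, uniformly in $z$,
\[
U_{k,t}(\alpha)-U_{k,h}(\alpha)=k\int_u^Y\left(2f_zG'-2f_z+f_z^2\right)dy+o(k\min(1,z)).
\]
Adding the two contributions proves \eqref{profile}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a1} and~\ref{a2} hold. Fix $\omega\in(0,1)$, and let $t=\lfloor\omega k\rfloor$, $\hat\alpha=\alpha_{k,t}$ and $\hat{\mb x}=\mb x_{k,t'}(\hat\alpha)$ for any $t\le t'\le k$. Almost surely, for all large $k$:
\begin{enumerate}
\item[(i)] If $\omega<\omega_*(\tau)$, then $\hat\alpha\ge cd^{-\tau}$ and
\begin{align}
0\le U_r(\hat\alpha)-U_r(\alpha_r)&\le K(d/k)^{2\tau-1}R(\alpha_0),\label{mainU}\\
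\|\hat{\mb x}-\mb x(\hat\alpha)\|^2&\le K(d/k)^{2\tau-1}\sigma^2\hat\alpha^{-2-1/\tau}.\label{mainx}
\end{align}
\item[(ii)] If $\omega>\omega_*(\tau)$, then $ck^{-\tau}\le\hat\alpha\le Kk^{-\tau}$ and
\[
R(\hat\alpha)\ge c\,(k/d)R(\alpha_0),\qquad\|\hat{\mb x}-\xtrue\|^2\ge c\sigma^2k^{2\tau+1}.
\]
\end{enumerate}
\end{theorem}
Here $R(\hat\alpha)$ is the function $R$ evaluated at $\hat\alpha$. The factor $\sigma^2\alpha^{-2-1/\tau}$ in \eqref{mainx} is the order of the variance of $\mb x(\alpha)$. Thus \eqref{mainx} says that the error due to projection is negligible beside the noise already in the full solution.

\begin{proof}
(i) If $\hat\alpha>\alpha_0$, the lower bound follows from Proposition~\ref{prop:data}(a). Otherwise $U_{k,t}(\hat\alpha)\le U_{k,t}(\alpha_0)$, Proposition~\ref{prop:threshold}(a) and \eqref{profile} with a small $\eps$ give $k\min(1,z)\le Kd$ at $\alpha=\hat\alpha$. Since $d/k\to0$, this means $\hat\alpha^{-1/\tau}=kz\le Kd$. The right side of \eqref{close} is now at most $Kd^{2\tau}k^{1-2\tau}$ at both $\hat\alpha$ and $\alpha_r$. With $U_{k,t}(\hat\alpha)\le U_{k,t}(\alpha_r)$, this proves \eqref{mainU}.

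Let $h$ be as in the preceding proof and write $\alpha=\hat\alpha$, so that $\alpha\ge\sigma_h$ for large $k$. The vector $\mb x_{k,k}(\alpha)$ is the best approximation from $\mathcal K_k$ to $\mb x(\alpha)=\sum a_i\mb v_i$ in the norm $(\|A\cdot\|^2+\alpha^2\|\cdot\|^2)^{1/2}$. Here $|a_i|\le\alpha^{-2}\sigma_i|s_i|$. Compare it with $\sum_{i\le h}a_i(\mb v_i+\mb e_i)\in\mathcal K_k$. The error of this vector is $\mb w=\sum_{i\le h}a_i\mb e_i-\sum_{i>h}a_i\mb v_i$, and $\|A\mb w\|\le\alpha\|\mb w\|$. By Theorem~\ref{thm:ritz}(ii) and \eqref{tails},
\[
\|\mb x_{k,k}(\alpha)-\mb x(\alpha)\|^2\le2\|\mb w\|^2\le K\alpha^{-4}k^{1-2\tau}.
\]
The same bound holds for $\|\mb x_{k,k}(\alpha)-\hat{\mb x}\|^2\le\alpha^{-4}\sum_{j>h}\rho_j^2\hat s_j^2$. Finally $\alpha^{-4}k^{1-2\tau}=z^{2\tau-1}\alpha^{-2-1/\tau}$ and $z\le Kd/k$, which proves \eqref{mainx}.

(ii) For $\alpha\ge\alpha_0$ we have $U_{k,t}(\alpha)-U_{k,t}(\alpha_0)\ge-2\sum_j\gamma_{\alpha_0}(\rho_j)\ge-Kd$. For $\alpha\le\alpha_0$, \eqref{profile} shows that this difference is $k\Phi_\omega(z)+o(k)$, uniformly in $\alpha$. The second range includes every $z\ge Kd/k$. By Proposition~\ref{prop:threshold}(b), the value of $z$ at $\hat\alpha$ stays in a compact subset of $(0,\infty)$, and $U_{k,t}(\hat\alpha)\le U_{k,t}(\alpha_0)-ck$. Hence $\hat\alpha\asymp k^{-\tau}$, and $R(\hat\alpha)\ge ck$ by \eqref{sums}. By \eqref{res} and \eqref{close},
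\begin{align*}
\|A\hat{\mb x}-\mb b\|^2&\le\|\mb b\|^2+U_{k,t}(\hat\alpha)\le\|\mb b\|^2+U_r(\alpha_0)-ck\\
&\le\sum_{i>\ell}s_i^2+\sum_{i\le\ell}\phi_{\alpha_0}(\sigma_i)^2s_i^2+2\sum_i\gamma_{\alpha_0}(\sigma_i)-ck .
\end{align*}
The first sum is $\|\boldeta\|^2+o(k)$ and the other two are $O(d)$. Proposition~\ref{prop:overfit} completes the proof.
\end{proof}

For fixed data, $U_r$ converges almost surely as $r\to\infty$ to a function $U_\infty$, uniformly on compact subsets of $(0,\sigma_1]$. The next proof uses two standard devices, a uniqueness argument of the kind found in \cite{KP} and a maximal inequality for ordered filters as in \cite{Kneip,Li}.

\begin{corollary}\label{cor:conv}
In Theorem~\ref{thm:main}, let $\omega<\omega_*(\tau)$.
\begin{enumerate}
\item[(a)] For fixed data, almost surely $U_\infty$ has a unique global minimizer $\alpha_\infty$ on $(0,\sigma_1]$, and
\[
\hat\alpha\to\alpha_\infty,\qquad\alpha_r\to\alpha_\infty,\qquad\|\hat{\mb x}-\mb x(\alpha_r)\|\to0 .
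\]
\item[(b)] If $d\to\infty$, then $R(\hat\alpha)/R(\alpha_0)\to1$ in probability.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Both $\hat\alpha$ and $\alpha_r$ stay in $[c,\sigma_1]$, and by \eqref{mainU} all their limit points minimize $U_\infty$. For uniqueness, condition on $s_2,s_3,\dots$. The only term of $U_\infty$ that contains $s_1$ is $-s_1^2g_\alpha(\sigma_1)$. Suppose $\alpha$ is a minimizer for one value of $s_1^2$ and $\alpha'$ is a minimizer for a larger value. Adding the two minimality inequalities gives $g_\alpha(\sigma_1)\le g_{\alpha'}(\sigma_1)$. Since $g_\alpha(\sigma_1)$ is strictly monotone in $\alpha$, the values of $s_1^2$ that admit two minimizers determine disjoint nonempty open intervals. There are countably many such values, and $s_1^2$ has a density, so the minimizer is almost surely unique. The last claim follows from \eqref{mainx}, because $\mb x(\alpha)$ is uniformly Lipschitz on $[c,\sigma_1]$.

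(b) Put $B(\alpha)=\sum\phi_\alpha(\sigma_i)^2b_i^2$ and $Z(\alpha)=\sum\phi_\alpha(\sigma_i)^2b_i\xi_i$. Up to a term independent of $\alpha$,
\[
U_r(\alpha)=R(\alpha)+2Z(\alpha)-\sum_ig_\alpha(\sigma_i)(\xi_i^2-1).
\]
By Proposition~\ref{prop:data}(b), the last sum is $o(d)$ uniformly for $\alpha\ge cd^{-\tau}$. For $j\ge0$ let $\beta_j$ be the largest $\alpha\le\sigma_1$ with $B(\alpha)\le2^jd$. For $\alpha\le\beta_j$ the ratio $\phi_\alpha(\sigma_i)/\phi_{\beta_j}(\sigma_i)$ lies in $[0,1]$ and is nondecreasing in $i$. Summation by parts and Doob's inequality give $E\sup_{\alpha\le\beta_j}|Z(\alpha)|\le2(2^jd)^{1/2}$. Also $R\ge d$ everywhere, and $R\ge2^{j-1}d$ on $(\beta_{j-1},\beta_j]$. Summing over $j$ gives $E\sup_\alpha|Z(\alpha)|/R(\alpha)=O(d^{-1/2})$. By \eqref{mainU}, $U_r(\hat\alpha)\le U_r(\alpha_0)+o(d)$, and the claim follows.
\end{proof}

\begin{remark}[Local Minima]
Estimate \eqref{close} also holds for $t=k$. For fixed data the untruncated UPRE function therefore has local minimizers that tend to $\alpha_\infty$, and a local search may find them. Theorem~\ref{thm:full} shows that they are not global minimizers. It also shows that the constraint $\alpha\ge\rho_k$, the projected counterpart of the lower bound used in \cite{RHV}, does not remove the spurious minimum.
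\end{remark}

\section{Practical Application}\label{sec:practice}
The truncated UPRE of \cite{VRA} can now be run with a fraction that is justified by the theory.
\begin{enumerate}
\item Perform $k$ steps of GKB with reorthogonalization, and compute $\rho_j$ and $\hat s_j$ from the SVD of the bidiagonal matrix.
\item Set $t=\lfloor2k/3\rfloor$ and find a global minimizer $\alpha_{k,t}$ of $U_{k,t}$ on $[0,\sigma_1]$.
\item Return $\mb x_{k,k}(\alpha_{k,t})$.
\end{enumerate}
By Proposition~\ref{prop:threshold}(c), Theorem~\ref{thm:main}(i) and Corollary~\ref{cor:conv} apply to this algorithm, in exact arithmetic, whenever Assumptions~\ref{a1} and~\ref{a2} hold. It needs no estimate of $\tau$ and no products with $A$ beyond those of hybrid LSQR.

\begin{table}[ht]
\caption{The fraction $C_\tau$ of converged Ritz values and the threshold $\omega_*(\tau)$. The entries are rounded numerical evaluations based on \eqref{Ctau} and \eqref{Phi}, and are not used in the proofs.}\label{tab}
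\begin{tabular}{c|cccc}
$\tau$&$\downarrow1/2$&$1$&$2$&$\to\infty$\\\hline
$C_\tau$&$0.50$&$0.64$&$0.76$&$1$\\
$\omega_*(\tau)$&$0.70$&$0.88$&$0.97$&$1$
\end{tabular}
\end{table}

\begin{remark}[Parameter $\omega$]
A fraction works for every $\tau>1/2$ if and only if $\omega\le\omega_0\approx0.699$. Table~\ref{tab} shows how much more can be kept when $\tau$ is known.
\end{remark}
\begin{remark}[Parameter $k$]
The number of steps required is governed by $d$ and not by the size of $A$. If $\|\xtrue\|$ is bounded, then $R(\alpha)\le K(\alpha^2+\sigma^2\alpha^{-1/\tau})$, and so $d=O(\sigma^{-2/(2\tau+1)})$ as $\sigma\to0$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
For separated power-law spectra with $\tau>1/2$, and for $d\ll k\ll r$, the convergence of the UPRE parameter studied in \cite{RHV} for the TSVD does not carry over to the approximate SVD computed by GKB. Only a fraction $C_\tau$ of the Ritz values converge, and each of the others carries, on average, the noise of more than one singular component. Truncation restores convergence when the retained fraction is below $\omega_*(\tau)$ and fails when it is above. The threshold depends only on the decay rate.

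The results are asymptotic, and we report no simulations of how soon the limits are reached. They do not cover $\omega=\omega_*(\tau)$, $\tau\le1/2$, severely ill-posed problems, subspaces with $k$ proportional to $r$, or rounding errors. Multiple or very tightly clustered singular values need a separate analysis, since GKB sees a multiple singular value only once. Finally, the bias found here arises because $\mathcal K_k$ depends on the noise. A randomized subspace drawn independently of $\mb b$ leaves the projected noise white, which is consistent with the report in \cite{VRArsvd} that the randomized SVD needs no truncation.

\end{document}
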